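# Noise-Free Rates at Most Sample Sizes for a kNN Classifier under Unknown Asymmetric Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when labels are flipped with unknown class-dependent probabilities. Under measure-smoothness and a margin condition, the known excess risk bound is of order $(\log n/n)^r$, against $n^{-r}$ for clean labels. We ask how often a fixed distribution can force the extra logarithm as the sample grows. Writing the excess risk as $(\ell_n/n)^r$, we give a kNN classifier with no tuning parameters for which the average of $\ell_2,\ell_4,\dots,\ell_{2^J}$ is bounded, uniformly in $J$ and in the distribution. A matching lower bound shows that a penalty of size $A$ has worst-case frequency of order $1/A$, and that the full logarithm can be forced only along doubly exponentially growing sample sizes. The Robust kNN classifier, in contrast, pays the logarithm at every large sample size on one piecewise linear example, for every $k$. Our main tool is a soft maximum whose errors telescope across scales.

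## 1. Introduction

When the two classes are mislabelled at different rates, a learner must move its decision threshold. Under the usual identifiability conditions, the correct threshold is the midpoint of the range of the corrupted regression function (Scott et al., 2013; Menon et al., 2015).

The Robust kNN classifier of Gao et al. (2018) estimates this range by the extreme values of a kNN estimate. Reeve and Kabán (2019a) proved that its excess risk is $O((\log n/n)^r)$, where $n^{-r}$ is the minimax rate for clean labels. Reeve and Kabán (2019b) gave an adaptive method for non-compact spaces, again with a logarithmic factor. Such a factor is unavoidable in minimax estimation of the maximum of a smooth function (Ibragimov and Khasminskii, 1982; Lepski, 1993; Akhavan et al., 2022).

A minimax bound lets the distribution change with $n$, whereas a learner collecting data faces the same distribution throughout. How often can that one distribution make the learner pay the logarithm? We have not found this question in the literature, either for label noise or for maximum estimation.

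We answer it up to constants. A maximum is hard to estimate when a narrow peak could be hiding on a wide plateau. Once the peak is found, any further peak must hide on top of it, where there is much less room. We turn this observation into a classifier satisfying
$$\sum_{i\le m}\ell_{n_i}\le C\sum_{i\le m}\log\frac{n_i}{n_{i-1}}$$
for every admissible distribution and all sample sizes $1=n_0<n_1<\cdots$ with $n_i\ge2n_{i-1}$ (Theorem 4.2). The case $m=1$ is the rate of Reeve and Kabán (2019a). Thus the penalty that their bound allows at a single sample size is enough to cover all earlier doublings together. Conversely, a single prior forces a penalty of order $\log(n_i/n_{i-1})$ at every $n_i$, for all algorithms (Theorem 4.3).

## 2. Problem Setup

Let $(\mathcal X,\rho)$ be a separable metric space. A pair $(X,Y)\in\mathcal X\times\{0,1\}$ has marginal $\mu$, with support $\mathcal X_\mu$, and regression function $\eta(x)=\mathbb P[Y=1\mid X=x]$. We observe i.i.d. copies of $(X,\tilde Y)$, where, given $(X,Y)$, the label is flipped with probability $p_Y$. A *problem* is a tuple $P=(\mu,\eta,p_0,p_1)$. Its corrupted regression function is
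$$\eta_{\rm corr}=p_0+(1-p_0-p_1)\eta .$$
The Bayes classifier is $\phi_*=\mathbf 1\{\eta_{\rm corr}\ge\theta\}$ with $\theta=(1+p_0-p_1)/2$, and the excess risk of $\phi$ is
$$\mathcal E(\phi)=\int|2\eta-1|\,\mathbf 1\{\phi\ne\phi_*\}\,d\mu .$$
For a given algorithm, $\mathcal E_n(P)$ denotes the expected excess risk after $n$ observations.

## 3. Approach – roadmap

We keep the plug-in template of Menon et al. (2015) and Reeve and Kabán (2019a).

> **Algorithm 1: Plug-in template**
> 1. Estimate $\eta_{\rm corr}$ by $\hat f$.
> 2. Obtain $\hat p_0,\hat p_1$ by estimating the extrema of $\eta_{\rm corr}$.
> 3. Output $\hat\phi=\mathbf 1\{\hat f\ge(1+\hat p_0-\hat p_1)/2\}$.

Two logarithms must be controlled. One comes from searching for the extrema, and we handle it with a soft maximum. The other comes from not knowing the smoothness, and we handle it by checking the errors made at earlier sample sizes.

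### 3.1 Main Assumptions and Relation to Previous Work

Fix $b\in(0,1/2]$, $\lambda,\omega>0$, $C_\alpha\ge1$ and $0\le\alpha\le1/\lambda$. Let $\mathcal P$ be the class of problems satisfying the following assumptions. They are those of Reeve and Kabán (2019a), with the first made quantitative.

**Assumption 1 (Noise level).** $p_0+p_1\le1-b$.

**Assumption 2 (Range).** $\inf_{\mathcal X_\mu}\eta=0$ and $\sup_{\mathcal X_\mu}\eta=1$.

**Assumption 3 (Measure-smoothness).** $|\eta(x)-\eta(x')|\le\omega\,\mu(B_{\rho(x,x')}(x))^\lambda$ for all $x,x'$, where $B_t(x)$ is the open ball.

**Assumption 4 (Margin).** $\mu\{0<|\eta-1/2|<\xi\}\le C_\alpha\xi^\alpha$ for all $\xi>0$.

The restriction $\alpha\le1/\lambda$ excludes only a degenerate case. For larger $\alpha$, Lemma 3.2(i) and Assumption 4 force the non-zero values of $|\eta-1/2|$ to be bounded away from zero.

Put
$$q=2+\frac1\lambda,\qquad r=\frac{1+\alpha}{q}<1,\qquad \ell_n(P)=n\,\mathcal E_n(P)^{1/r}.$$
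We call $\ell_n$ the *penalty*. With clean labels, kNN achieves $\ell_n=O(1)$ (Chaudhuri and Dasgupta, 2014), which is the minimax rate of Audibert and Tsybakov (2007). With unknown noise and a suitable $k$, Reeve and Kabán (2019a) obtain $\ell_n=O(\log n)$.

Several of our ideas have precedents elsewhere. Gibbs measures are used to localise complexity by Catoni (2007). Yang and Barron (1999) bound risks on average over sample sizes. The volume of near-optimal level sets governs the local optimisation rates of Wang et al. (2018), which hold up to logarithms. The difference between fixed and worst-case distributions is studied by Brown et al. (1997) and Antos and Lugosi (1998).

### 3.2 Notation and tools

Positive constants $c,C,n_*$ depend only on $b,\lambda,\omega,\alpha,C_\alpha$ and may change between occurrences. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $C_p$ may also depend on $p$. Let $\mathbb D=\{1,2,4,\dots\}$.

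**Lemma 3.1.** *In Algorithm 1, let $D(x)=|\hat f(x)-\eta_{\rm corr}(x)|+|\hat p_0-p_0|+|\hat p_1-p_1|$. Then $(\mathbb E\,\mathcal E(\hat\phi))^{1/r}\le C\sup_x\mathbb E D(x)^q$.*

*Proof.* Let $\xi^q=\sup_x\mathbb ED(x)^q$ and $\gamma=|\eta-1/2|$. A mistake at $x$ requires $D(x)\ge b\gamma(x)$, which has probability at most $(\xi/(b\gamma(x)))^q$. Splitting $\mathcal X$ into $\{\gamma<\xi\}$ and the sets $\{2^a\xi\le\gamma<2^{a+1}\xi\}$ gives
$$\mathbb E\,\mathcal E(\hat\phi)\le2C_\alpha\xi^{1+\alpha}+2C_\alpha\sum_{a\ge0}(2^{a+1}\xi)^{1+\alpha}(b2^a)^{-q}\le C\xi^{1+\alpha},$$
since $q>1+\alpha$. ∎

We state the estimation results for an i.i.d. sample $(X_i,Z_i)$ with $Z_i\in[0,1]$, where $f(x)=\mathbb E[Z\mid X=x]$ satisfies Assumption 3. This covers both $\eta_{\rm corr}$ and $1-\eta_{\rm corr}$. Let $M(f)=\sup_{\mathcal X_\mu}f$. Let $X_{n,l}(x)$ be the $l$-th nearest neighbour of $x$ among $X_1,\dots,X_n$, with ties broken by index, and let $Z_{n,l}(x)$ be its response. Define
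$$\hat f_{n,k}(x)=\frac1k\sum_{l\le k}Z_{n,l}(x),\qquad \tilde f_{n,k}(x)=\frac1k\sum_{l\le k}f(X_{n,l}(x)).$$
The smoothing bias of a function $g$ on the sample is
$$\beta_{n,k}(g)=\max_{i\le n}\Big|\frac1k\sum_{l\le k}g(X_{n,l}(X_i))-g(X_i)\Big|.$$

The next lemma is the ball argument of Chaudhuri and Dasgupta (2014) and Reeve and Kabán (2019a).

**Lemma 3.2.** *(i) For $x\in\mathcal X$ and $w\in(0,1]$, we have $\mu\{|f-f(x)|\le\omega w^\lambda\}\ge w$.*

*(ii) Let $x$ be a fixed point or one of the $X_i$, and let $K\ge1$ be real. With probability at least $1-e^{-K/4}$, we have $|f(X_{n,l}(x))-f(x)|\le\omega(2K/n)^\lambda$ for all $l\le\min(K,n)$.*

*Proof.* The claims are immediate if $w=1$ or $2K\ge n$, respectively. For $w<1$, take the smallest closed ball about $x$ of measure at least $w$. The open ball of the same radius has measure at most $w$, so $|f-f(x)|\le\omega w^\lambda$ on the closed ball. This proves (i).

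For (ii), take $w=2K/n$. Given $x$, the number of sample points in the closed ball stochastically dominates $\mathrm{Bin}(n,w)$. By the Chernoff bound it is below $K$ with probability at most $e^{-K/4}$. ∎

## 4. Results

We first construct pilot estimates that carry the usual logarithm. We then analyse the soft maximum, assemble the classifier, and show that its guarantee is optimal.

### 4.1 Pilot function estimation

Let $s_k=\sqrt{4\log n/k}$ and $\delta_n=(\log n/n)^{1/q}$. Following Lepski (1990), let $\check k_n$ be the largest $k\in\mathbb D\cap[1,n]$ such that
$$\max_{i\le n}|\hat f_{n,k'}(X_i)-\hat f_{n,k''}(X_i)|\le4s_{k''}\quad\text{for all }k''\le k'\le k\text{ in }\mathbb D.$$
Put $\check f_n=\hat f_{n,\check k_n}$. We also use the lower confidence bound of Reeve and Kabán (2019b), in the form
$$\check M_n(f)=\max\{\hat f_{n,k}(X_i)-s_k:\ i\le n,\ k\in\mathbb D\cap[1,n]\}.$$

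**Lemma 4.1.** *For $n\ge n_*$ there is an event $G_n$ of probability at least $1-Cn^{-6}$ on which:*

*(a) $\max_{i\le n}|\check f_n(X_i)-f(X_i)|\le C\delta_n$, and $0\le M(g)-\check M_n(g)\le C\delta_n$ for $g\in\{f,1-f\}$;*

*(b) $\check k_n\ge n^{2/q}$, and $\beta_{n,k}(f)\le C\delta_n$ for all $k\le\check k_n$ in $\mathbb D$;*

*(c) $\beta_{n,k}(f)\le Cn^{-1/q}$ for all $k\le n^{2/q}$.*

*Proof.* Let $k^\circ$ be the largest $k\in\mathbb D\cap[1,n]$ with $\omega(2k/n)^\lambda\le s_k$. Then $k^\circ\asymp n^{2/q}(\log n)^{1-2/q}$. Hence $k^\circ\ge n^{2/q}$ and $s_{k^\circ}\le C\delta_n$ for large $n$.

Let $G_n$ be the event that the following all hold:

- $|\hat f_{n,k}(X_i)-\tilde f_{n,k}(X_i)|\le s_k$ for all $i,k\le n$;
- the conclusion of Lemma 3.2(ii) holds at every $X_i$, with $K=k^\circ$ and with $K=n^{2/q}$;
- it also holds, with $K=k^\circ$, at two fixed points of $\mathcal X_\mu$ where $f$ is within $\delta_n$ of its supremum and infimum, respectively.

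Hoeffding's inequality and a union bound give the stated probability. Part (c) is immediate.

For $k\le k^\circ$, the bias on the sample is at most $s_{k^\circ}$, so $|\hat f_{n,k}-f|\le2s_k$ there. Hence $\check k_n\ge k^\circ$. For dyadic $k\in[k^\circ,\check k_n]$, comparison with $\hat f_{n,k^\circ}$ gives $|\hat f_{n,k}-f|\le6s_{k^\circ}$ on the sample, and so $\beta_{n,k}(f)\le7s_{k^\circ}$.

Finally, $\check M_n(f)\le M(f)$ because $\tilde f_{n,k}\le M(f)$, while
$$\check M_n(f)\ge\max_if(X_i)-3s_{k^\circ}\ge M(f)-\delta_n-4s_{k^\circ}.$$
The same argument applies to $1-f$. ∎

### 4.2 Maximum estimation with a soft maximum

For $t>0$ define
$$S_t(g)=\frac1t\log\frac{\sum_{i\le n}e^{2tg(X_i)}}{\sum_{i\le n}e^{tg(X_i)}}.$$
This lies between the smallest and largest of the values $g(X_i)$, and is 3-Lipschitz in them for the supremum norm. Its fluctuations can be bounded without a union bound over the sample.

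**Lemma 4.2.** *For either sign and all $s\ge0$,*
$$\mathbb P\Big[\pm\big(S_t(\hat f_{n,k})-S_t(\tilde f_{n,k})\big)\ge\frac tk+s\Big]\le\exp\Big(-\frac{3t^2}{16k}-\frac{ts}2\Big).$$

*Proof.* Condition on $X_1,\dots,X_n$ and put $\xi_i=(\hat f_{n,k}-\tilde f_{n,k})(X_i)$. Let $A_t=\sum_iw_i(t)e^{t\xi_i}$, where the weights $w_i(t)\propto e^{t\tilde f_{n,k}(X_i)}$ sum to one. Then
$$t\big(S_t(\hat f_{n,k})-S_t(\tilde f_{n,k})\big)=\log(A_{2t}/A_t).$$
Jensen's inequality gives $A_t^{-1}\le\sum_iw_i(t)e^{-t\xi_i}$, so $\mathbb EA_t^{\pm1}\le e^{t^2/(8k)}$ by Hoeffding's lemma. By Cauchy–Schwarz, $\mathbb E(A_{2t}/A_t)^{\pm1/2}\le e^{5t^2/(16k)}$. Now apply Markov's inequality. ∎

The gap between the soft maximum and the true maximum is governed by
$$L(t)=-\log\int e^{-t(M(f)-f)}d\mu,\qquad \epsilon(t)=\frac{1+L(2t)-L(t)}t .$$
The function $L$ is non-negative, non-decreasing and concave. Applying Lemma 3.2(i) with $w=t^{-1/\lambda}$, at points where $f$ approaches $M(f)$, gives
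$$L(t)\le\omega+\lambda^{-1}\log t\qquad(t\ge1).\tag{1}$$
A single increment $L(2t)-L(t)$ can be of order $\log t$, but by (1) the dyadic increments are bounded on average.

By concavity, $\epsilon$ decreases continuously from $\infty$ to $0$. We can therefore define $t_n$ and $e_n=e_n(f)$ by
$$e_n=\epsilon(t_n)=(t_n/n)^{1/(q-1)}.$$

**Lemma 4.3.** *The sequence $e_n$ is decreasing, $e_n\ge n^{-1/q}$, and $n^{1/q}\le t_n\le Cn^{1/q}\log(en)$. Moreover,*
$$\sum_{n\in\mathbb D,\ n\le N}ne_n^q\le2\sum_{n=1}^Ne_n^q\le C\log(eN).$$

*Proof.* The sequence $t_n$ increases, so $e_n$ decreases. This gives the first inequality in the display. The defining equation reads
$$t_n^q=n\big(1+L(2t_n)-L(t_n)\big)^{q-1},$$
which gives the lower bounds on $t_n$ and $e_n$. By (1), $t_n^q\le Cn\log^{q-1}(et_n)\le Cnt_n$. Hence $t_n\le Cn$, and substituting this back gives the upper bound on $t_n$.

Now group the indices $n$ according to the integer $j\ge0$ with $t_n\in[2^j,2^{j+1})$. Group $j$ contributes to $\sum e_n^q$ at most
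$$\int_0^\infty\min\Big\{\epsilon(2^j),\Big(\frac{2^{j+1}}x\Big)^{\frac1{q-1}}\Big\}^qdx=q\,2^{j+1}\epsilon(2^j)=2q\big(1+L(2^{j+1})-L(2^j)\big).$$
The sum over $j\le\log_2t_N$ telescopes to at most $2q(1+\log_2t_N+L(2t_N))$. By (1), this is at most $C\log(eN)$. ∎

For $T>0$, define
$$\hat M_{n,T}(f)=\max\Big(\{0\}\cup\Big\{S_t(\hat f_{n,k})-\frac tk:\ k,t\in\mathbb D,\ T\le t\le n,\ k\le\min(n,t^2)\Big\}\Big).$$
This estimator lies in $[0,1]$ and is non-increasing in $T$.

**Theorem 4.1 (Maximum estimation bound).** *For all $p\ge1$, $T>0$ and $n\ge1$,*
$$\big\|(\hat M_{n,T}(f)-M(f))_+\big\|_p\le\frac{C_p}T,\qquad\big\|(M(f)-\hat M_{n,n^{1/q}}(f))_+\big\|_p\le C_pe_n(f).$$

*Proof.* Write $M=M(f)$. Since $S_t(\tilde f_{n,k})\le M$, Lemma 4.2 gives
$$\|(S_t(\hat f_{n,k})-t/k-M)_+\|_p\le C_pt^{-1}e^{-3t^2/(16kp)}.$$
Summing over $t^2/k\in\mathbb D$, and then over dyadic $t\ge T$, proves the first bound.

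For the second bound we may assume $n\ge n_*$, since $e_n\ge n^{-1/q}$. Take $t\in\mathbb D\cap[t_n,2t_n)$, so that $n^{1/q}\le t\le n$. Put $h=(t/n)^{1/(q-1)}\le2e_n$ and $K=t/h$. Then $t\le K\le\min(n,t^2)$ and $(K/n)^\lambda=h$. Let $k$ be the largest element of $\mathbb D$ not exceeding $K$. The pair $(k,t)$ appears in the definition of $\hat M_{n,n^{1/q}}$, so
$$M-\hat M_{n,n^{1/q}}(f)\le\big[M-S_t(f)\big]+3\beta_{n,k}(f)+\Big(S_t(\tilde f_{n,k})-S_t(\hat f_{n,k})-\frac tk\Big)_++\frac{2t}k.$$

The last term is at most $4h$. The third has $L^p$ norm at most $C_p/t\le C_pe_n$, by Lemma 4.2. The second is at most $Ch$ except with probability $ne^{-K/4}$, by Lemma 3.2(ii).

For the first term, let $\pi_n(t)=n^{-1}\sum_ie^{-t(M-f(X_i))}$. This is an average of i.i.d. variables in $[0,1]$ with mean $e^{-L(t)}$. By (1) and Lemma 4.3, $ne^{-L(2t)}\ge cnt^{2-q}\ge n^{1/q}$ for large $n$. Chernoff bounds therefore give
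$$\pi_n(2t)\ge\tfrac12e^{-L(2t)},\qquad\pi_n(t)\le2e^{-L(t)},$$
except with probability $2\exp(-n^{1/q}/8)$. When these hold,
$$M-S_t(f)=\frac1t\log\frac{\pi_n(t)}{\pi_n(2t)}\le\frac{L(2t)-L(t)+\log4}t\le2e_n.$$

On the exceptional events the error is at most one, and their probability decays faster than any power of $n$. ∎

### 4.3 Main result: A bounded average penalty under unknown asymmetric label noise

Theorem 4.1 calls for $T=n^{1/q}$, but $q$ is unknown. We choose it by using the pilot estimates to measure the errors made at smaller sample sizes.

Take $f=f_1=\eta_{\rm corr}$ and $f_0=1-f$, so that $M(f_y)=1-p_y$. The algorithm runs through *stages* $n=2,4,8,\dots$, and stage $n$ uses the first $n$ observations. Stages are grouped into *epochs* $\mathbb D\cap[N,N^2)$, for $N=2,4,16,256,\dots$. The output is the classifier from the last stage that the sample permits.

> **Algorithm 2: A soft-maximum kNN method for label noise (stage $n$)**
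> 1. For each earlier stage $m$ of the same epoch, compute
> $$\hat u_{m,n}=\max\big\{\beta_{m,k_m}(\check f_n),\ \check M_n(f_0)-\hat M_m(f_0),\ \check M_n(f_1)-\hat M_m(f_1)\big\}\in[0,1].$$
> 2. Let $\hat q_n=\inf\{q'\ge2:\sum_mm\,\hat u_{m,n}^{q'}\le\log n\}$, with $\inf\emptyset=\infty$, and let $T_n=n^{1/\hat q_n}$.
> 3. Let $k_n$ be the largest element of $\mathbb D$ not exceeding $\min(\check k_n,T_n^2)$.
> 4. Let $\hat M_n(f_y)=\max\{\check M_n(f_y),\hat M_{n,T_n}(f_y)\}$ and $\hat p_{y,n}=1-\hat M_n(f_y)$ for $y=0,1$.
> 5. Let $\hat\phi_n(x)=\mathbf 1\{\hat f_{n,k_n}(X_{n,1}(x))\ge(1+\hat p_{0,n}-\hat p_{1,n})/2\}$.

Call a sequence of integers $1=n_0<n_1<\cdots$ a *schedule* if $n_i\ge2n_{i-1}$ for all $i$.

**Theorem 4.2.** *For every $P\in\mathcal P$, $J\ge1$ and $y\in\{0,1\}$, Algorithm 2 satisfies*
$$\frac1J\sum_{j=1}^J\ell_{2^j}(P)\le C,\qquad\frac1J\sum_{j=1}^J2^j\,\mathbb E|\hat p_{y,2^j}-p_y|^q\le C.$$
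*In particular, for every schedule and every $m\ge1$,*
$$\sum_{i=1}^m\ell_{n_i}(P)\le C\log n_m=C\sum_{i=1}^m\log\frac{n_i}{n_{i-1}}.\tag{2}$$

*Proof.* Let $D_n(x)$ be the error in Lemma 3.1 at stage $n$. It suffices to prove, for each epoch, that
$$\sum_{n\in\mathbb D\cap[N,N^2)}n\sup_x\mathbb ED_n(x)^q\le C\log N.\tag{3}$$
Indeed, $\log N$ doubles from one epoch to the next, so summing (3) gives both averaged bounds. Inequality (2) follows because distinct terms of a schedule use distinct stages, and $\ell_n\le2\ell_{2^j}$ for $2^j\le n<2^{j+1}$.

Since $D_n\le3$, we may assume $N\ge n_*$. Below, $m$ and $n$ range over the epoch. Let $G=\bigcap_nG_n$, so that $\mathbb P[G^c]\le CN^{-6}$. Define
$$u_n=\max\big\{\beta_{n,k_n}(f),\ M(f_0)-\hat M_n(f_0),\ M(f_1)-\hat M_n(f_1)\big\}.$$
On $G$, Lemma 4.1 gives
$$u_n\le C\delta_n,\qquad|\hat u_{m,n}-u_m|\le C\delta_n\quad(m<n).\tag{4}$$
We also use $\sum_{m<n}m\delta_n^q\le n\delta_n^q\le2\log N$.

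*Step 1: bias and underestimation.* Put
$$v_n=n^{-1/q}+\sum_y\big(M(f_y)-\hat M_{n,n^{1/q}}(f_y)\big)_+,\qquad V=\sum_nnv_n^q.$$
Minkowski's inequality, Theorem 4.1 and Lemma 4.3 give $\|V\|_p\le C_p\log N$ for every $p\ge1$.

Work on $G$, and let $\bar n$ be the last stage of the epoch with $\hat q_{\bar n}\le q$. It exists because $\hat q_N=2$. By the definition of $\hat q_{\bar n}$, we have $\sum_{m<\bar n}m\hat u_{m,\bar n}^q\le\log\bar n$. With (4), this gives $\sum_{m\le\bar n}mu_m^q\le C\log N$.

For $n>\bar n$ we have $T_n\le n^{1/q}$ and $k_n\le n^{2/q}$. Monotonicity in $T$ and Lemma 4.1(c) then give $u_n\le Cv_n$. Hence
$$\sum_nnu_n^q\le C(\log N+V)\quad\text{on }G.\tag{5}$$

*Step 2: $T_n$ is not too small.* By (4) and (5), on $G$ every stage satisfies
$$\sum_{m<n}m\hat u_{m,n}^q\le R\log N,\qquad\text{where }R=C\Big(1+\frac V{\log N}\Big)\ge1.$$
Note that $\|R\|_p\le C_p$ for all $p$. By (4), we also have $\hat u_{m,n}\le C\delta_N\le N^{-1/(2q)}$. Raising the exponent from $q$ to $q'=q+2q\log R/\log N$ therefore divides the sum by at least $R$, so $\hat q_n\le q'$.

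It follows that $1/q-1/\hat q_n\le2\log R/(q\log N)$. Using $n<N^2$, $q\ge2$ and Lemma 4.1(b), we obtain
$$T_n\ge n^{1/q}/R^2,\qquad k_n\ge\tfrac12\big(n^{1/q}/R^2\big)^2\quad\text{on }G.\tag{6}$$

*Step 3: variance and overestimation.* Fix $x$ and $n$, and write $X'=X_{n,1}(x)$. Define
$$W(T)=\sum_y\big(\hat M_{n,T}(f_y)-M(f_y)\big)_++\sum_{k\in\mathbb D\cap[T^2/2,\,n]}\big|(\hat f_{n,k}-\tilde f_{n,k})(X')\big|.$$
This is non-increasing in $T$. For deterministic $T$, Theorem 4.1 and Hoeffding's inequality give $\|W(T)\|_p\le C_p/T$. Splitting according to the dyadic size of $R^2$ and applying Cauchy–Schwarz,
$$\|W(n^{1/q}/R^2)\|_q\le\sum_{a\ge0}\mathbb P[R^2>2^{a-1}]^{\frac1{2q}}\,\|W(2^{-a}n^{1/q})\|_{2q}\le Cn^{-1/q}.$$

On $G$ we have $\check M_n(f_y)\le M(f_y)$, so (6) gives
$$D_n(x)\le|f(X')-f(x)|+3u_n+W(n^{1/q}/R^2).$$
Lemma 3.2(ii) with $K=n^{2/q}$ gives $\mathbb E|f(X')-f(x)|^q\le C/n$. Therefore
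$$\sup_x\mathbb ED_n(x)^q\le C\big(n^{-1}+\mathbb E[u_n^q\mathbf 1_G]+N^{-6}\big).$$
Multiplying by $n$, summing over the $\log_2N$ stages and applying (5) proves (3). ∎

#### 4.3.1 On the optimality of the bound

Inequality (2) is matched term by term, for every schedule. In this subsection we assume that $\lambda\le1$ and $\alpha>0$, and that $\omega$ and $C_\alpha$ exceed constants depending only on $(\lambda,\alpha)$. We take $\mathcal X=[0,1]$.

**Theorem 4.3.** *There is $c>0$ with the following property. For every schedule there is a prior $\Pi$ on $\mathcal P$, with $\mu$ uniform, such that for every algorithm and every $i\ge1$,*
$$\mathbb P\left[\mathcal E(\hat\phi_{n_i})\ge c\left(\frac{\log(n_i/n_{i-1})}{n_i}\right)^r\right]\ge c.$$
*The probability is over $P\sim\Pi$ and the sample.*

The proof is in Appendix A. The two theorems together answer our question.

**Corollary 4.1.** *(a) For Algorithm 2, every $P\in\mathcal P$ and every $A>0$, at most $CJ/A$ of the indices $j\le J$ have $\ell_{2^j}(P)\ge A$. Conversely, for every algorithm and every integer $A\ge1$, there is a single $P\in\mathcal P$ for which $\{j:\ell_{2^j}(P)\ge cA\}$ has upper density at least $c/A$.*

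*(b) Call a schedule* hard *if there are a prior $\Pi$ on $\mathcal P$ and $c'>0$ such that $\int\mathcal E_{n_i}d\Pi\ge c'(\log n_i/n_i)^r$ for all algorithms and all $i\ge1$. A schedule is hard if and only if the number of its terms in $[N,N^2]$ is bounded in $N$.*

*Proof.* (a) The first claim is Markov's inequality applied to Theorem 4.2. For the second, apply Theorem 4.3 with $n_i=2^{Ai}$. For each $i$, the problems under which its event has probability at least $c/2$ have prior mass at least $c/2$. These problems satisfy $\ell_{n_i}(P)\ge(c^2/2)^{1/r}A\log2$. By the reverse Fatou lemma, some $P$ has this property for a set of $i$ of upper density at least $c/2$.

(b) If the schedule is hard, Jensen's inequality gives $\int\ell_{n_i}d\Pi\ge(c')^{1/r}\log n_i$ for Algorithm 2. Integrating (2) then bounds the number of terms in $[N,N^2]$.

Conversely, if that number is always at most $d$, then $n_{i+d}>n_i^2$. Split the schedule by $i$ modulo $d$. Within each part, the logarithm of the ratio of $n_i$ to its predecessor is at least $\frac12\log n_i$. The uniform mixture of the $d$ priors from Theorem 4.3 shows that the schedule is hard. ∎

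## 5. Discussion: The Robust kNN can pay the logarithm at every sample size

One may wonder whether a finer analysis would give Theorem 4.2 for the Robust kNN itself. In the form analysed by Reeve and Kabán (2019a), that classifier thresholds $\hat f_{n,k}$ at
$$\hat\theta=\tfrac12\Big(\min_i\hat f_{n,k}(X_i)+\max_i\hat f_{n,k}(X_i)\Big).$$
The following example rules this out.

**Example.** Let $\mu$ be uniform on $[0,1]$, let $\eta(x)=\min(4x,1)$, and let $p_0=p_1=1/4$. The assumptions hold with $\lambda=\alpha=1$, so $r=2/3$.

**Theorem 5.1.** *In this example, for all large $n$ and every $k\le n$, the Robust kNN has expected excess risk at least $c(\log n/n)^{2/3}$.*

The proof is in Appendix B. For small $k$, noise on the plateau inflates the maximum. For large $k$, smoothing at the origin inflates the minimum. Both errors move the threshold upwards, so they cannot cancel. The average penalty over $J$ doublings is therefore at least of order $J$, whereas for Algorithm 2 it is bounded.

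## 6. Conclusions

For a fixed distribution, not knowing the noise probabilities and the smoothness costs only a constant factor on average over doublings of the sample size. For $\lambda\le1$ and $\alpha>0$, we determined the worst-case frequency of each size of penalty and characterised the schedules along which the full logarithm can be forced. The guarantee requires a change to the Robust kNN, and a soft maximum supplies it. We have not optimised constants, and our results do not cover the tail conditions of Reeve and Kabán (2019b).

## Appendix A. Proof of Theorem 4.3

Reeve and Kabán (2019b) obtain a lower bound by perturbing an extremum so as to move the threshold. Hiding a bump at a random location is the classical source of the logarithm in maximum estimation. We nest such bumps, and design the rest of the regression function so that it reveals nothing about the threshold.

**Scales.** Let $\gamma_i=\log(n_i/n_{i-1})$. Fix an integer $\Gamma\ge16$ with $\kappa=\log2/\log\Gamma<\alpha$.

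It suffices to treat schedules with $\gamma_i\ge4q\log\Gamma$ for all $i$. To see this, take an integer $m$ with $m\log2\ge4q\log\Gamma$. Apply the special case to the schedules $1,2^mn_s,2^mn_{s+m},\dots$ for $s=1,\dots,m$, and mix the $m$ priors. The logarithmic gap ending at $2^mn_i$ is at least $\max(\gamma_i,m\log2)$, and a lower bound for $2^mn_i$ observations also holds for $n_i$.

Put $a_0=\epsilon_0=1$. For $i\ge1$, put $a_i=(\gamma_i/n_i)^{1/q}$ and let $\epsilon_i$ be the largest integer power of $\Gamma$ not exceeding $(256q)^{-1/q}a_i$. Since $(a_{i-1}/a_i)^q\ge e^{\gamma_i}/\gamma_i\ge e^{\gamma_i/2}$,
$$\log\frac{\epsilon_{i-1}}{\epsilon_i}\ge\frac{\gamma_i}{2q}-\log\Gamma\ge\frac{\gamma_i}{4q}\ge\max\{\log\Gamma,\ 64n_i\epsilon_i^q\}.\tag{7}$$

**The region near the threshold.** The threshold will lie in the Cantor set
$$\Theta=\Big\{\tfrac12+\tfrac12\sum_{j\ge1}z_j\Gamma^{-j}:z_j\in\{0,1\}\Big\}.$$
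Let $d(u)$ be the distance from $u$ to $\Theta$. For every interval $I$ with $|I|\le1$ and every $w\in(0,1]$,
$$\mathrm{Leb}\{u\in I:d(u)\le w|I|\}\le Cw^{1-\kappa}|I|.\tag{8}$$

To prove (8), choose $j,l\ge0$ with $\Gamma^{-j-1}<|I|\le\Gamma^{-j}$ and $\Gamma^{-l-1}<w\le\Gamma^{-l}$. Fixing $z_1,\dots,z_j$ divides $\Theta$ into pieces at mutual distance at least $\Gamma^{-j}/3$. At most ten of them come within $\Gamma^{-j}$ of $I$. Each consists of $2^l$ pieces of diameter at most $\Gamma^{-j-l}$. The left side of (8) is thus at most $30\cdot2^l\Gamma^{-j-l}$, as required.

By (8), $d\ge c|I|$ on at least half of $I$. Hence
$$\int_Id(u)^\alpha du\ge c|I|^{1+\alpha}.\tag{9}$$

Let $\nu$ be the probability measure on $[1/4,3/4]$ with density proportional to $d^{\alpha-1}$. For intervals $I\subset[1/4,3/4]$,
$$\nu(I)\ge c|I|^{\max(1,\alpha)},\qquad\text{and}\qquad\nu(I)\le C|I|^\alpha\ \text{ if }I\cap\Theta\ne\emptyset.\tag{10}$$
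For $\alpha\ge1$, the lower bound follows as for (9), and the upper bound follows from $d\le|I|$. For $\alpha<1$, the lower bound follows from $d\le1$. In that case, integrability and the upper bound follow by summing (8) over $w=2^{-l}$, using $\kappa<\alpha$.

Since $\lambda\le\min(1,1/\alpha)$, (10) shows that the quantile function $Q:[0,1]\to[1/4,3/4]$ of $\nu$ is $\lambda$-Hölder.

**Nested bumps.** Put $h_i=\epsilon_i^{1/\lambda}$ and $K_i=\lfloor h_{i-1}/(3h_i)\rfloor$. Since $h_{i-1}/h_i\ge\epsilon_{i-1}/\epsilon_i\ge16$, we have $K_i\ge(\epsilon_{i-1}/\epsilon_i)^{1/2}$.

Let $I_0=[0,1]$. Place $K_i$ adjacent closed intervals of length $h_i$ in the middle third of $I_{i-1}$, and select $I_i$ from them by an independent uniform index. Let $\psi_i$ equal one on the middle third of $I_i$, vanish outside $I_i$, and interpolate linearly on the outer thirds. With independent fair bits $\sigma_i$, set
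$$g=\sum_{i\ge1}\sigma_i\epsilon_i\psi_i,\qquad s=\max g=\sum_{i\ge1}\sigma_i\epsilon_i\le\tfrac1{15}.$$

The function $g$ is $\lambda$-Hölder with constant 5. Indeed, let $|x-x'|=\delta$. The terms with $h_i\ge\delta$ have slopes at most $3\delta^{\lambda-1}$, on sets with disjoint interiors, so together they change by at most $3\delta^\lambda$. The remaining terms have total height at most $2\delta^\lambda$.

**The prior.** Define
$$F(x)=\begin{cases}Q(2x),&x\le1/2,\\ 3/4+g(2x-1),&x\ge1/2,\end{cases}\qquad p_0=\tfrac14,\quad p_1=\tfrac14-s,\quad\eta=\frac{F-1/4}{1/2+s}.$$
Then $\eta_{\rm corr}=F$ and $\theta=(1+s)/2\in\Theta$. Assumptions 1 and 2 hold by construction. Assumption 3 holds because $F$ is $\lambda$-Hölder and $\mu(B_{|x-x'|}(x))\ge|x-x'|$. Assumption 4 follows from (10), because $|\eta-1/2|\ge|F-\theta|$ everywhere and $F-\theta>1/5$ on $[1/2,1]$.

**Testing one bit.** Fix $i$. Condition on all bits and interval indices at levels other than $i$. Let $F_0$ be obtained from $F$ by deleting the bumps at levels $i$ and above, and let $\mathbb P_0$ be the law of $n_i$ observations with regression function $F_0$.

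For either value of $\sigma_i$, the sample law is a uniform mixture over $K_i$ functions $F_0+\Delta_a$. Here $0\le\Delta_a\le2\epsilon_i$, and the $\Delta_a$ are supported on intervals of length $h_i/2$ with disjoint interiors. Their likelihood ratios $\mathcal L_a$ with respect to $\mathbb P_0$ satisfy
$$\mathbb E_0[\mathcal L_a\mathcal L_{a'}]=\Big(1+\int\frac{\Delta_a\Delta_{a'}}{F_0(1-F_0)}\,d\mu\Big)^{n_i}.$$
This equals one if $a\ne a'$. It is at most $\exp(16n_i\epsilon_i^q)$ if $a=a'$, since $F_0(1-F_0)\ge1/8$.

By (7), each mixture therefore has $\chi^2$-divergence from $\mathbb P_0$ at most $(\sqrt{K_i}-1)/K_i\le1/4$. Each is within total variation $1/4$ of $\mathbb P_0$, so the two mixtures are within $1/2$ of each other.

**From testing to risk.** The two values of $\sigma_i$ give thresholds $\theta_0$ and $\theta_1=\theta_0+\epsilon_i/2$, whatever the index $a$. When the threshold is $\theta$,
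$$\mathcal E(\phi)\ge H(\phi,\theta):=\int_0^{1/2}|Q(2x)-\theta|\,\mathbf 1\big\{\phi(x)\ne\mathbf 1\{Q(2x)\ge\theta\}\big\}dx.$$
The two Bayes classifiers disagree wherever $\theta_0<Q(2x)<\theta_1$. By (9), every $\phi$ satisfies
$$H(\phi,\theta_0)+H(\phi,\theta_1)\ge\frac12\int_{\theta_0}^{\theta_1}d(u)\,\nu(du)\ge2c\,\epsilon_i^{1+\alpha}.$$
The events $\{H(\hat\phi_{n_i},\theta_\sigma)<c\epsilon_i^{1+\alpha}\}$, for $\sigma=0,1$, are thus disjoint. The total variation bound gives $\mathcal E(\hat\phi_{n_i})\ge c\epsilon_i^{1+\alpha}$ with probability at least $1/4$. Since $\epsilon_i\ge c(\gamma_i/n_i)^{1/q}$, the theorem follows. ∎

## Appendix B. Proof of Theorem 5.1

Here $f(x)=1/4+\min(2x,1/2)$, and a mistake at $x\le1/4$ costs $8|x-1/8|$. Put $a=(\log n/n)^{1/3}$ and $\hat f=\hat f_{n,k}$. All limits below are uniform in $k$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one the order statistics satisfy $\max_i|X_{(i)}-i/n|\le\sqrt{\log n/n}=o(a)$. Condition on such a design. Every neighbourhood is a window of $k$ consecutive order statistics.

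**Case $k\ge0.26n$.** The classifier is constant on $[0,0.129]$, so its excess risk is at least a constant.

**Case $k\le a^{-2}$.** Take $x\in[1/8-2a,1/8-a]$ and $x'=1/4-x$. Since $k/n=o(a)$, their windows are disjoint. The difference $\hat f(x)-\hat f(x')$ has mean at least $-9a\ge-9/\sqrt k$ and variance at least $3/(8k)$.

It is therefore non-negative with probability at least $c$. For large $k$ this follows from the Berry–Esseen theorem, and for bounded $k$ the probability is at least $4^{-k}$. On this event, any threshold misclassifies $x$ or $x'$. Integrating over $x$ gives expected excess risk at least $ca^2$.

**Case $a^{-2}<k<0.26n$.** Put $w=k/n$ and $z=\sqrt{\log n/k}$. Since $wz^2=a^3$, we have $w+z\ge a$. We claim that, for a small absolute $c_1>0$ and with probability tending to one,
$$\max_i\hat f(X_i)\ge\tfrac34+2c_1z-o(w),\qquad\min_i\hat f(X_i)\ge\tfrac14+\tfrac w4-c_1z-o(a).\tag{11}$$

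For the maximum, first suppose $k\le n^{3/4}$. At least $cn^{1/4}$ sample points have disjoint windows inside $[1/4,1]$. By the Berry–Esseen theorem, each of these independent averages exceeds $3/4+2c_1z$ with probability at least $n^{-1/8}$, provided $c_1$ is small. If instead $k>n^{3/4}$, then $z=o(w)$, and Hoeffding's inequality for the window of $X_{(n)}$ suffices.

For the minimum, note that $f(x)\ge1/4+x/2$. A window preceded by between $uk$ and $(u+1)k-1$ points therefore has mean at least $1/4+w/4+uw/2-o(a)$. Apply Hoeffding's maximal inequality to the at most $2k$ labels involved. It shows that some such window falls more than $\xi$ below its mean with probability at most $2e^{-k\xi^2/4}$.

Take $\xi=c_1z+uw/2$ and sum over $u\ge0$. Since $kw^2\ge\log^{-2}n$, the total is
$$2\sum_{u\ge0}e^{-k(c_1z+uw/2)^2/4}\le2n^{-c_1^2/4}\sum_{u\ge0}e^{-u^2kw^2/16}\le Cn^{-c_1^2/4}\log n\to0.$$
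This proves (11), which gives
$$\hat\theta\ge\tfrac12+\tfrac w8+\tfrac{c_1z}2-o(w+z).$$

Now take $x\in[1/8+c_2a,1/8+2c_2a]$. The mean position of its window is at most $\max(x,w/2)+o(a)$. Since $f(x')\le1/4+2x'$ for all $x'$, and $(w-1/4)_+\le w/26$,
$$\mathbb E\hat f(x)\le\tfrac12+4c_2a+\tfrac w{26}+o(a).$$
The standard deviation of $\hat f(x)$ is at most $k^{-1/2}=o(z)$. For small $c_2$, we thus have $\hat f(x)<\hat\theta$ with probability tending to one, uniformly over these $x$. Each such $x$ is then misclassified, so the expected excess risk is at least $ca^2$. ∎
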